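# DIMENSION-FREE CONVERGENCE OF A CLASS OF NONMONOTONE MEMORY GRADIENT METHODS FOR CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memory gradient methods with gradient-related directions $d_k=-g_k+\beta_kd_{k-1}$ and a nonmonotone backtracking search whose first trial step lies in a fixed positive interval. If the objective is convex, continuously differentiable and has a minimizer, then every such method with $\beta_k\ge0$ converges weakly to a minimizer in Hilbert space. If the gradient is also Lipschitz continuous, the objective error satisfies a dimension-free $O(1/k)$ bound, and both this error and the least gradient norm are $o(1/k)$. The level sets need not be bounded. An example shows that the sign condition cannot be omitted.

*2020 Mathematics Subject Classification.* 90C25, 90C30, 65K05.

*Key words and phrases.* memory gradient method, conjugate gradient method, nonmonotone line search, convergence of iterates.

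## 1. Introduction

Our subject is the minimization problem

$$\min f(x),\quad x\in H, \tag{1}$$

where $H$ is a real Hilbert space, for instance $\mathbb R^n$, and $f$ has a continuous gradient $g=\nabla f$.

Memory gradient and conjugate gradient (CG) methods correct the negative gradient by a multiple $\beta_k$ of the preceding direction. Yu, Zang and Liu [22] joined a direction of Narushima and Yabe [18] with the spectral scaling of [2] and a nonmonotone test modelled on Toint [21]. They proved that $\|g_k\|\to0$ if $f$ is bounded below and $g$ is Lipschitz continuous near the initial level set. For related methods, $O(\varepsilon^{-2})$ complexity bounds are now known [7, 9, 15]. Convergence of the iterates of nonmonotone methods has been obtained in finite dimensions under Kurdyka–Łojasiewicz conditions, with bounded iterates or level sets [17, 20].

For convex $f$ with a minimizer, steepest descent needs no such conditions. Its iterates converge under a backtracking search [5], and with a Lipschitz gradient and suitable steps they are self-contracted [4] and have error $o(1/k)$ [16]. These results rest on a control of the distance to the minimizers, which a memory term disturbs. In the theory of inertial methods the control is restored by keeping the momentum coefficient below one [1, 10] or by prescribing it [8]. In a line search method this coefficient is $\lambda_k\beta_k/\lambda_{k-1}$, where $\lambda_k$ is the stepsize, and it obeys neither restriction. Karimi and Vavasis [14] obtain the optimal convex rate for a CG method, but do so by switching to accelerated gradient steps.

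We show that, for gradient-related directions and safeguarded trial steps, the condition $\beta_k\ge0$ is enough. Our class contains the method of [22], as well as every CG formula truncated at zero and restarted when its direction is not gradient-related. For this class Theorem 1 retains the conclusion of [22] and adds the following when $f$ is convex and has a minimizer.

- The iterates satisfy a dimension-free bound and converge weakly to a minimizer, with no Lipschitz assumption.
- With a Lipschitz gradient, the objective error satisfies a dimension-free $O(1/k)$ bound, and both this error and $\min_{j\le k}\|g_j\|$ are $o(1/k)$.

To our knowledge these statements are new even for the monotone Armijo search. Theorem 2 treats a subclass containing the method of [22] on quasar-convex functions with Lipschitz gradient, which may be nonconvex. For general nonconvex $f$ we claim nothing beyond the known summability of $\|g_k\|^2$.

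Following the inner product of the direction with the error by induction is an idea of Camerini, Fratta and Maffioli [6], whose subgradient steps use the optimal value to keep this product of one sign. A line search does not preserve that sign, and our main step, Lemma 4, bounds the motion that occurs while the sign is wrong. The condition $\beta_k\ge0$ was suggested by Powell and used by Gilbert and Nocedal [11] to prove $\liminf\|g_k\|=0$.

Section 2 contains the algorithm and its analysis. Section 3 gives a smooth convex example on which negative values of $\beta_k$ drive the iterates to infinity.

## 2. Algorithm model and global convergence

Write $g_k=g(x_k)$ and $d_{-1}=0$. We use directions

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k\ge0, \tag{2}$$

such that, for a fixed $a\in(0,1]$,

$$-\langle g_k,d_k\rangle\ge a\max\{\|g_k\|^2,\|d_k\|^2\}. \tag{3}$$

Up to the constants, (3) is the usual gradient-related condition $-\langle g_k,d_k\rangle\ge c_1\|g_k\|^2$, $\|d_k\|\le c_2\|g_k\|$. The restart $\beta_k=0$ always satisfies it.

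**Algorithm 2.1.**

**Step 0.** Choose $x_0$, an integer $M\ge1$, $a\in(0,1]$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\lambda_{\min}\le\lambda_{\max}$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose any $d_k$ satisfying (2) and (3).

**Step 3.1.** Choose any $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, for example a safeguarded spectral stepsize.

**Step 3.2.** Let $F_k=\max\{f(x_j):\max\{0,k-M+1\}\le j\le k\}$, and let $l(k)$ be the last index attaining this maximum.

**Step 3.3.** With $w_j=-\lambda_j\langle g_j,d_j\rangle$, test whether

$$f(x_k+\lambda_kd_k)\le f(x_p)-\gamma\sum_{j=p}^kw_j\quad\text{for }p=k\text{ or }p=l(k). \tag{4}$$

If not, replace $\lambda_k$ by a number in $[\sigma_1\lambda_k,\sigma_2\lambda_k]$ and repeat this step.

**Step 4.** Put $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 1.

For $p=k$, (4) is the Armijo test, so Step 3.3 terminates. Since $f(x_{k+1})\le F_k$, the sequence $\{F_k\}$ is nonincreasing and $f(x_j)\le F_k$ for $j\ge k$. In particular, all iterates lie in $\mathcal L=\{x:f(x)\le f(x_0)\}$. We consider infinite runs throughout, and put

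$$\omega_k=F_k-f(x_k)+w_k/a.$$

By (3),

$$\lambda_k\max\{\|g_k\|^2,\|d_k\|^2\}\le w_k/a\le\omega_k,\qquad \|s_k\|^2\le\lambda_{\max}w_k/a. \tag{5}$$

Each of the following conditions is used only where it is mentioned.

**Assumption 2.1.**

A1: $f^*=\inf f>-\infty$.

A2: For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

We first place the method of [22] in this model. It takes $\beta_k=0$ if $\langle g_k,d_{k-1}\rangle\le0$, and otherwise

$$\beta_k=\frac{\|g_k\|^2}{\langle g_k,d_{k-1}\rangle+\|g_k\|\|d_{k-1}\|}.$$

The direction is then multiplied by a spectral factor $\theta_k>0$. Along the resulting vector $d$, the first trial displacement is $-\delta\langle g_k,d\rangle d/\|d\|^2$, with a fixed $\delta>0$.

**Lemma 1.** *Every run of the method of [22] is a run of Algorithm 2.1 with $a=1/2$, $\lambda_{\min}=\delta/2$ and $\lambda_{\max}=2\delta$.*

*Proof.* The vector $\beta_kd_{k-1}$, the first trial displacement and the ratio test of [22], which is (4), are unchanged by a positive scaling of the directions. We may therefore take $\theta_k=1$. The case $\beta_k=0$ is clear. Otherwise let $t\in(0,1]$ be the cosine of the angle between $g_k$ and $d_{k-1}$. Then

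$$-\langle g_k,d_k\rangle=\frac{\|g_k\|^2}{1+t},\qquad \|d_k\|^2=\frac{2-t^2}{(1+t)^2}\|g_k\|^2.$$

The first quantity is at least $\|g_k\|^2/2$, and its ratio to the second is $(1+t)/(2-t^2)\in[1/2,2]$. □

The next lemma and inequality (6) are versions of estimates in [22].

**Lemma 2.** *Under A2, $\lambda_k\ge\mu:=\min\{\lambda_{\min},\,2\sigma_1(1-\gamma)a/L\}$.*

*Proof.* Let $t_0=2(1-\gamma)a/L$. As long as $t\le t_0$ and the segment $[x_k,x_k+td_k]$ lies in $\mathcal L$, A2 and (3) give

$$f(x_k+td_k)\le f(x_k)+t\langle g_k,d_k\rangle+\tfrac L2t^2\|d_k\|^2\le f(x_k)+\gamma t\langle g_k,d_k\rangle.$$

The segment lies in $\mathcal L$ for small $t>0$. The right side is less than $f(x_0)$, so by continuity the segment cannot leave $\mathcal L$ at any $t\le t_0$. Hence every rejected stepsize exceeds $t_0$. □

**Lemma 3.** *For $i<j$,*

$$f(x_j)+\gamma\sum_{k=i}^{j-1}w_k\le F_i. \tag{6}$$

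*Suppose further that, for some $b\ge1$,*

$$f(x_k)-f(x_{k+1})\le bw_k\quad\text{for all }k, \tag{7}$$

*and put $K=2bM/(a\gamma)$. If $m\le f(x_k)$ for $i\le k\le j$, then*

$$\sum_{k=i}^{j-1}\omega_k\le K(F_i-m). \tag{8}$$

*Proof.* We prove (6) by induction on $j$. Let $p\in[j-M,j-1]$ be the index with which $x_j$ was accepted in (4). If $p\le i$, then $f(x_p)\le F_i$ and (4) gives (6). If $p>i$, add (4) to inequality (6) for the pair $i,p$.

For $i\le k<\min\{j,i+M-1\}$ we have $F_k-f(x_k)\le F_i-m$. For $k\ge i+M-1$, (7) gives $F_k-f(x_k)\le b\sum_{l=k-M+1}^{k-1}w_l$. Summing and using (6), we obtain

$$\sum_{k=i}^{j-1}\omega_k\le\Big[(M-1)\Big(1+\frac b\gamma\Big)+\frac1{a\gamma}\Big](F_i-m)\le K(F_i-m).\qquad\square$$

For convex $f$, (7) holds with $b=1$, and we then take $K=2M/(a\gamma)$.

To follow the distance to a point $y$, define the affine function

$$A_k(y)=\langle d_k,x_{k+1}-y\rangle.$$

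Direct expansion gives

$$A_k(y)=\beta_kA_{k-1}(y)-\langle g_k,x_k-y\rangle+\lambda_k\|d_k\|^2, \tag{9}$$

$$\|x_{k+1}-y\|^2=\|x_k-y\|^2+2\lambda_kA_k(y)-\|s_k\|^2. \tag{10}$$

If $f$ is convex, (5) and (9) imply

$$A_k(y)\le\beta_kA_{k-1}(y)-(F_k-f(y))+\omega_k. \tag{11}$$

In Lemmas 4 and 5, $f$ is convex, and we fix $z\in H$ and $N\ge1$ such that $f(x_k)>f(z)$ for $k\le N$. We write

$$R_k=\|x_k-z\|,\qquad\Phi_k=F_k-f(z),\qquad\varepsilon_k=(K^3\lambda_{\max}\Phi_kR^3)^{1/5},$$

where $R$ is any upper bound for $R_0,\dots,R_N$. An interval of indices $[i,j)\subset[0,N)$ is called a *stage* if $\Phi_k>\Phi_i/2$ for all $k\in[i,j)$. By (8), the sum of $\omega_k$ over a stage is at most $K\Phi_i$.

**Lemma 4.** *Let $I=[p,q)$ be a nonempty subinterval of a stage $[i,j)$. If $\omega_k\le\Phi_i/4$ on $I$ and $A_{q-1}(z)>0$, then $\|x_q-x_p\|\le12\varepsilon_i$.*

*Proof.* Put $E=\Phi_i$ and $\tau=\varepsilon_i/R$, so that $K^3\lambda_{\max}E=\tau^5R^2$. Since $\|x_q-x_p\|\le2R$, we may assume $\tau\le1/2$. We shall find a point near $x_q$ such that the steps approaching it have small total length.

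Let $y_t=(1-t)x_q+tz$ for $t\in[0,1]$. For $k\in I$ we have $f(x_q)\le F_k$, so convexity gives $F_k-f(y_t)\ge t\Phi_k\ge tE/2$. By (11),

$$A_k(y_t)\le\beta_kA_{k-1}(y_t)-tE/2+\omega_k,\qquad k\in I. \tag{12}$$

In particular, $A_k(y_t)\le\beta_kA_{k-1}(y_t)$ for $t=1/2$ and $t=1$. Moreover, $A_{q-1}(y_t)=tA_{q-1}(z)>0$ for these $t$. Since $\beta_k\ge0$, backward induction shows that $A_k(y_{1/2})>0$ and $A_k(z)>0$ on $I$. As $A_k$ is affine, it follows that $A_k(x_q)>-A_k(z)$. With $y=y_\tau$ we therefore have

$$r_k:=-\frac{A_k(y)}{A_k(z)}<1,\qquad k\in I.$$

Call $k\in I$ *heavy* if $\omega_k>\tau E/4$. There are at most $4K/\tau$ heavy indices, and the other indices form at most $5K/\tau$ blocks of consecutive integers. Define

$$P=\{k\in I:r_k\ge0\},\qquad J=\{k\in I:k>p,\ k\text{ is not heavy},\ r_{k-1}\ge0\}.$$

For $k\in J$, apply (12) first with $t=\tau$ and then with $t=1$:

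$$-A_k(y)\ge r_{k-1}\beta_kA_{k-1}(z)+\tau E/4\ge r_{k-1}A_k(z)+\tau E/4.$$

Since $0<A_k(z)\le R\|d_k\|$, this gives

$$r_k-r_{k-1}\ge\frac{\tau E}{4R\|d_k\|},\qquad k\in J. \tag{13}$$

Thus $J\subset P$, and within a block every index after the first element of $P$ belongs to $J$. Consequently $P\setminus J$ has at most $9K/\tau$ elements. Also, in each block the left sides of (13) telescope to a sum less than one, whence

$$\sum_{k\in J}\frac1{\|d_k\|}\le\frac{20KR}{\tau^2E}.$$

Write $\|s_k\|=(\lambda_k\|d_k\|^2)^{2/3}(\lambda_k/\|d_k\|)^{1/3}$. Hölder's inequality and (5) give

$$\sum_{k\in J}\|s_k\|\le(KE)^{2/3}\Big(\frac{20\lambda_{\max}KR}{\tau^2E}\Big)^{1/3}=20^{1/3}\tau R\le3\tau R.$$

Next, $\sum_{k\in I}\|s_k\|^2\le\lambda_{\max}KE=\tau^5R^2/K^2$. By the Cauchy–Schwarz inequality, $\sum_{k\in P\setminus J}\|s_k\|\le3\tau^2R\le2\tau R$. Altogether, $\sum_{k\in P}\|s_k\|\le5\tau R$.

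Finally, let $D=\max_{p\le k\le q}\|x_k-y\|$. The quantity $-\lambda_kA_k(y)$ is negative on $I\setminus P$ and at most $D\|s_k\|$ on $P$. Sum (10) from an index attaining $D$ up to $q-1$. As $\|x_q-y\|\le\tau R$, we get

$$D^2\le\|x_q-y\|^2+\sum_{k\in I}\|s_k\|^2+2D\sum_{k\in P}\|s_k\|\le2\tau^2R^2+10\tau RD.$$

Hence $D\le11\tau R$, and $\|x_q-x_p\|\le D+\tau R\le12\varepsilon_i$. □

**Lemma 5.** *Every stage $[i,j)$ can be partitioned into at most $20K$ intervals $[p,q)$, each satisfying*

$$\|x_q-x_p\|\le12\varepsilon_i\quad\text{or}\quad\|x_q-x_p\|^2\le2K(R_p^2-R_q^2). \tag{14}$$

*Consequently, for all $0\le i\le j\le N$,*

$$R_j\le R_i+2000K\varepsilon_i. \tag{15}$$

*Proof.* Put $E=\Phi_i$. Any single step of the stage satisfies the first alternative, because

$$\|s_k\|\le\min\{2R,(\lambda_{\max}KE)^{1/2}\}\le(2R)^{3/5}(\lambda_{\max}KE)^{1/5}\le2\varepsilon_i.$$

At most $4K$ indices of the stage have $\omega_k>E/4$. Take each of them as an interval by itself. On each of the at most $4K+1$ remaining intervals, (11) gives

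$$A_k(z)\le\beta_kA_{k-1}(z)-E/4.$$

If $A_k(z)>0$ throughout such an interval, Lemma 4 applies to it. Otherwise let $k_0$ be its first index with $A_{k_0}(z)\le0$. Lemma 4 applies to the part before $k_0$, and we take $k_0$ by itself. On the part $[p,q)$ after $k_0$, induction gives $A_k(z)\le-E/4$, so that $R_k^2-R_{k+1}^2\ge\lambda_kE/2$ by (10). Therefore

$$\|x_q-x_p\|^2\le\Big(\sum_{k=p}^{q-1}\lambda_k\Big)\Big(\sum_{k=p}^{q-1}\lambda_k\|d_k\|^2\Big)\le2K(R_p^2-R_q^2).$$

We have used at most $4K+3(4K+1)\le20K$ intervals.

The second alternative in (14) implies $R_q\le R_p$. Hence $R_j-R_i\le240K\varepsilon_i$ whenever $[i,j)$ is a stage. An arbitrary interval $[i,j)$ splits into stages starting at indices $i=i_0<i_1<\cdots$ with $\Phi_{i_{n+1}}\le\Phi_{i_n}/2$. Then $\varepsilon_{i_n}\le2^{-n/5}\varepsilon_i$, and (15) follows from $\sum_{n\ge0}2^{-n/5}<8$. □

The last lemma converts a distance bound into a rate. It does not need convexity.

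**Lemma 6.** *Assume A2 and (7). Let $m$ and $\rho$ satisfy $0\le f(x_k)-m\le\rho\|g_k\|$ for $k\le N$, and put $Q=f(x_0)-m+\rho^2/\mu$. Then*

$$f(x_{k+1})-m\le F_k-m\le\frac{4KQ}{k+1},\qquad k<N.$$

*Proof.* Write $\Phi_k=F_k-m$. Since $F_k-f(x_k)\le\Phi_0$, the Cauchy–Schwarz inequality, Lemma 2 and (5) give

$$\Phi_k^2\le\Big(\sqrt{\Phi_0(F_k-f(x_k))}+\rho\|g_k\|\Big)^2\le Q\big(F_k-f(x_k)+\mu\|g_k\|^2\big)\le Q\omega_k. \tag{16}$$

By (8), $(j-i+1)\Phi_j^2\le KQ\Phi_i$ for $i\le j<N$. The assertion holds at index $0$. For $j\ge1$ take $i=\lfloor j/2\rfloor$. Both $i+1$ and $j-i+1$ are at least $(j+1)/2$, so induction gives $\Phi_j^2\le16K^2Q^2/(j+1)^2$. □

For convex $f$ and $z\in\mathcal L$, set

$$\rho(z)=\tfrac52\|x_0-z\|+C_0K^4\sqrt{\lambda_{\max}(f(x_0)-f(z))},\qquad K=\frac{2M}{a\gamma}. \tag{17}$$

Here $C_0=2000^{5/2}$ is an absolute constant, which we have not tried to optimize.

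**Theorem 1.** *Assume A1, and consider an infinite run of Algorithm 2.1.*

*(i) Under A2, $\sum_k\|g_k\|^2\le(f(x_0)-f^*)/(a\gamma\mu)$. In particular, $\|g_k\|\to0$.*

*(ii) Let $f$ be convex; A2 is not required. Then $f(x_k)\to f^*$. If $f$ has a minimizer, then $\{x_k\}$ converges weakly to a minimizer, and for every minimizer $z$ the sequence $\|x_k-z\|$ converges and is bounded by $\rho(z)$. If $f$ has no minimizer, then $\|x_k\|\to\infty$.*

*(iii) Let $f$ be convex and let A2 hold. For all $z\in\mathcal L$ and $N\ge1$,*

$$\min_{k\le N}f(x_k)-f(z)\le\frac{4K}N\Big(f(x_0)-f(z)+\frac{\rho(z)^2}\mu\Big). \tag{18}$$

*If $z$ is a minimizer, then (18) holds with $f(x_N)$ in place of the minimum, and*

$$f(x_k)-f^*=o(1/k),\qquad\min_{j\le k}\|g_j\|=o(1/k).$$

*Proof.* (i) By (5) and Lemma 2, $w_k\ge a\mu\|g_k\|^2$. Now apply (6) with $i=0$.

(ii) Suppose that $f(x_k)>f(z)$ for $k\le N$, and take $R=\max_{k\le N}R_k$. By (15) and Young's inequality,

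$$R\le R_0+R^{3/5}\big(C_0K^4\sqrt{\lambda_{\max}\Phi_0}\big)^{2/5}\le R_0+\tfrac35R+\tfrac25C_0K^4\sqrt{\lambda_{\max}\Phi_0}.$$

Together with convexity, this yields

$$\|x_k-z\|\le\rho(z),\qquad f(x_k)-f(z)\le\rho(z)\|g_k\|\qquad(k\le N). \tag{19}$$

By (8) with $m=f^*$, we have $\sum_k\omega_k<\infty$. Hence $f(x_k)$ converges to $\lim F_k$. Suppose that this limit exceeds $f^*$. Since $g_k\ne0$, each $f(x_k)$ also exceeds $f^*$, so there is a point $z$ with $f(z)<\inf_kf(x_k)$. By (19), $\|g_k\|\ge\eta>0$ for all $k$. Condition (3) then gives $w_k\ge a\eta\|s_k\|$ and $\|d_k\|\ge a\eta$. Thus $\sum_k\|s_k\|<\infty$, the iterates converge in norm to some $\bar x$, and $\lambda_k\to0$.

For large $k$, some stepsize $t_k\le\lambda_k/\sigma_1$ must therefore have failed the Armijo test. The mean value theorem provides $\xi_k\in[x_k,x_k+t_kd_k]$ with $\langle g(\xi_k),d_k\rangle>\gamma\langle g_k,d_k\rangle$. By (3), $\|g(\xi_k)-g_k\|\ge(1-\gamma)a\eta$. Both $\xi_k$ and $x_k$ tend to $\bar x$, so this contradicts the continuity of $g$. Hence $F_k\to f^*$ and $f(x_k)\to f^*$.

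Since $f$ is weakly lower semicontinuous, every weak cluster point of $\{x_k\}$ is a minimizer. If there is no minimizer, there is thus no bounded subsequence.

If $z$ is a minimizer, then (19) and Lemma 5 hold for every $N$, with $R=\rho(z)$. As $\varepsilon_i\to0$, (15) gives $\limsup R_k\le\liminf R_k$, so $\|x_k-z\|$ converges. We conclude by Opial's argument [19]. If $z$ and $z'$ are weak cluster points, then $\|x_k-z\|^2-\|x_k-z'\|^2$ converges, and so does $\langle x_k,z-z'\rangle$. Therefore $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$.

(iii) If $f(x_k)\le f(z)$ for some $k\le N$, then (18) is trivial. Otherwise (19) and Lemma 6 bound $f(x_N)-f(z)$ by the right side of (18). The second case always occurs when $z$ is a minimizer.

Let $z$ be a minimizer. Lemma 6 gives $\Phi_k=O(1/k)$. Let $k'$ be the first index after $k$ with $\Phi_{k'}\le\Phi_k/2$, and put $\eta_k=\|x_{k'}-x_k\|$. The interval $[k,k')$ is a stage. Since $\varepsilon_k\to0$ and $R_k$ converges, (14) shows that $\eta_k\to0$. By convexity,

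$$\Phi_k/2\le F_k-f(x_{k'})\le F_k-f(x_k)+\eta_k\|g_k\|.$$

Arguing as in (16), now with $F_k-f(x_k)\le\Phi_k$, we find

$$\Phi_k^2\le4(\Phi_k+\eta_k^2/\mu)\,\omega_k=o(1)\,\omega_k.$$

Sum over $\lfloor j/2\rfloor\le k\le j$ and use (8). This gives $j\Phi_j^2\le o(1)\Phi_{\lfloor j/2\rfloor}=o(1/j)$, so $\Phi_j=o(1/j)$. Finally,

$$\frac{\mu j}2\min_{k\le j}\|g_k\|^2\le\sum_{k=\lfloor j/2\rfloor}^j\omega_k\le K\Phi_{\lfloor j/2\rfloor}=o(1/j).\qquad\square$$

**Remark.** Parts (ii) and (iii) use the acceptance test only through three facts: Armijo steps are accepted; $F_k\ge f(x_k)$ is nonincreasing with $F_0=f(x_0)$; and (8) holds for some $K\ge1$. With a different $K$, they therefore also hold for the test $f(x_k+\lambda_kd_k)\le F_k-\gamma w_k$ in the following two cases.

(a) *The averaged rule of [23].* Here $F_{k+1}=(1-\pi_k)F_k+\pi_kf(x_{k+1})$, where we assume $0<\pi\le\pi_k\le1$. Then

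$$F_k-F_{k+1}\ge\pi\max\{\gamma w_k,\,F_{k+1}-f(x_{k+1})\},$$

and summation gives (8) with $K=1+1/\pi+1/(a\gamma\pi)$.

(b) *The maximum rule of [12], under A2.* Here $F_k$ is as in Step 3.2. We have $a\mu\|g_k\|^2\le w_k\le\lambda_{\max}\|g_k\|^2/a$ and $\|g_{k+1}\|\le(1+L\lambda_{\max}/a)\|g_k\|$. Hence $w_{k+1}\le Bw_k$ for a constant $B\ge1$. Cut $[i,j)$ into blocks of $M$ steps. In the first block, $\gamma w_k\le F_i-m$. In each complete block, the step producing the largest new value has $\gamma w_k$ at most the decrease of $F$ over that block, and $B^{2M}w_k$ bounds every term of the next block. Thus

$$\gamma\sum_{k=i}^{j-1}w_k\le M(1+B^{2M})(F_i-m),$$

and (8) follows as in Lemma 3.

When $a\ge1/2$, as for the method of [22], a shorter argument gives better constants. It applies to functions that are quasar-convex [13] with respect to each minimizer.

**Theorem 2.** *Let $a\ge1/2$, let $g$ be $L$-Lipschitz on $H$, and let $f$ have a minimizer. Suppose that, for some $\zeta\in(0,1]$,*

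$$\langle g(x),x-z\rangle\ge\zeta(f(x)-f^*)\quad\text{for all }x\in\mathcal L\text{ and all minimizers }z. \tag{20}$$

*Put $K=2(1+L\lambda_{\max})M/(a\gamma)$. Then an infinite run of Algorithm 2.1 satisfies, for every minimizer $z$ and every $k\ge1$,*

$$\|x_k-z\|\le\bar\rho:=\|x_0-z\|+4K\sqrt{\lambda_{\max}(f(x_0)-f^*)/\zeta},$$

$$f(x_k)-f^*\le\frac{4K}k\Big(f(x_0)-f^*+\frac{\bar\rho^{\,2}}{\zeta^2\mu}\Big).$$

*If $H$ is finite dimensional, $\{x_k\}$ converges to a minimizer.*

*Proof.* Since $f(x_k)-f(x_{k+1})\le w_k+L\|s_k\|^2/2$, (5) shows that (7) holds with $b=1+L\lambda_{\max}$. Thus $T_k:=\sum_{j\ge k}\omega_j\le K(F_k-f^*)$. Define

$$R_k=\|x_k-z\|,\qquad B_k=\frac{\max\{A_k(z),0\}}{\|d_k\|},\qquad B_{-1}=0,\qquad V_k=(R_k^2+B_{k-1}^2)^{1/2}.$$

Because $a\ge1/2$, we have $\beta_k\|d_{k-1}\|=\|d_k+g_k\|\le\|d_k\|$. Hence (9) gives

$$\frac{A_k(z)}{\|d_k\|}\le B_{k-1}+\|s_k\|-\frac{\langle g_k,x_k-z\rangle}{\|d_k\|}.$$

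Suppose first that $\langle g_k,x_k-z\rangle\ge2\lambda_k\|d_k\|^2$. Then $B_k=0$ or $B_k+\|s_k\|\le B_{k-1}$. In both cases (10) gives $V_{k+1}^2\le R_k^2+2\|s_k\|B_k+B_k^2\le V_k^2$.

Otherwise we still have $B_k\le B_{k-1}+\|s_k\|$ and $R_{k+1}\le R_k+\|s_k\|$, so $V_{k+1}\le V_k+\sqrt2\|s_k\|$. In this case (20) and (5) give $F_k-f^*\le2\omega_k/\zeta$, whence $T_k\le2K\omega_k/\zeta$. It follows that

$$\sqrt2\|s_k\|\le\sqrt{2\lambda_{\max}\omega_k}\le2\sqrt{\frac{K\lambda_{\max}}\zeta}\,\frac{\omega_k}{\sqrt{T_k}}\le4\sqrt{\frac{K\lambda_{\max}}\zeta}\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).$$

Therefore $W_k=V_k+4\sqrt{K\lambda_{\max}T_k/\zeta}$ is nonincreasing, and $R_k\le W_0\le\bar\rho$. The rate follows from (20) and Lemma 6 with $\rho=\bar\rho/\zeta$.

In finite dimensions the iterates have a cluster point, which is a minimizer. Take it as $z$. Since $V_k\le\sqrt2R_k$ and $T_k\to0$, a subsequence of $W_k$ tends to zero. By monotonicity $W_k\to0$, so $x_k\to z$. □

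## 3. A test example

We now test the sign condition in (2) on a function for which the iterates can be computed exactly. The example shows that parts (ii) and (iii) of Theorem 1 do not extend to all gradient-related directions.

**Theorem 3.** *There are a convex function $f$ on $\ell^2$, with $20$-Lipschitz gradient and $\min f=f(0)=0$, and a sequence satisfying every requirement of Algorithm 2.1 except $\beta_k\ge0$, such that*

$$\|x_k\|\to\infty,\qquad\limsup_{k\to\infty}kf(x_k)=\infty.$$

*The parameters are $M=1$, $a=1/15$, $\gamma=1/4$, $\lambda_{\min}=1/7$ and $\lambda_{\max}=3$.*

*Proof.* **The function.** Let $e_0,e_1,\dots$ be the standard basis. Put $u_0=1$ and $u_i=2^i/(4N_i+1)$ for $i\ge1$, with positive even integers $N_i$ so large that

$$u_{i+1}\le2^{-i-4}u_i^2\qquad(i\ge0).$$

For $i\ge1$ let $n_i=2e_{i-1}-e_i$, and define

$$h_0(x)=\langle e_0,x\rangle-\tfrac32,\qquad h_i(x)=u_i\langle n_i,x\rangle-\tfrac12u_i^2,\qquad h=\sup\{0,h_0,h_1,\dots\}.$$

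The function $h$ is convex and Lipschitz continuous. Let $f(x)=\min_y\{h(y)+10\|x-y\|^2\}$ be its Moreau envelope. By standard properties of this envelope [3], $f$ is convex, $g$ is $20$-Lipschitz, and

$$v\in\partial h(x-v/20)\ \Longrightarrow\ g(x)=v,\quad f(x)=h(x-v/20)+\|v\|^2/40. \tag{21}$$

Clearly $f\ge0=f(0)$.

**The iterates.** Let $X_i=\sum_{j=0}^i2^je_j$, $x_0=2e_0$ and $x_1=X_0$. For $i\ge1$, phase $i$ leads from $X_{i-1}$ to $X_i$. It consists of the step $u_ie_i$, followed by $N_i$ repetitions of the three steps

$$-u_ie_{i-1},\qquad u_i(e_{i-1}+3e_i),\qquad u_ie_i.$$

**The gradients.** At $y=x_0-e_0/20$ we have $h_0(y)=9/20$, $h_1(y)\le1/4$ and $h_j(y)<0$ for $j\ge2$. By (21), $g_0=e_0$ and $f(x_0)=19/40$.

Let a step of phase $i$ start at $x$. Each step of the phase lowers $\langle n_i,\cdot\rangle$ by $u_i$ or $2u_i$, and $\langle n_i,X_i\rangle=0$. Hence $\langle n_i,x\rangle\ge u_i$. Moreover,

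$$\langle n_{i+1},x\rangle\le2^{i+1},\qquad\langle n_{i-1},x\rangle\in\{0,u_i\}\ \ (i\ge2),\qquad\langle n_j,x\rangle=0\ \ (|j-i|\ge2).$$

Put $y=x-u_in_i/20$. Using $\|n_i\|^2=5$, $\langle n_j,n_{j+1}\rangle=-2$ and $\langle e_0,y\rangle\le1$, we obtain

$$h_i(y)=u_i\langle n_i,x\rangle-\tfrac34u_i^2\ge\tfrac14u_i^2\ge2^{i+2}u_{i+1}\ge h_{i+1}(y),$$

while $h_j(y)<0$ for all other $j$. Thus $u_in_i\in\partial h(y)$, and (21) gives

$$g(x)=u_in_i,\qquad f(x)=u_i\langle n_i,x\rangle-\tfrac58u_i^2. \tag{22}$$

**The directions.** Take $d_0=-e_0$ and $\lambda_0=1$. In phase $i$, use coordinates with respect to $(u_ie_{i-1},u_ie_i)$, so that $-g_k=(-2,1)$. Table 1 lists directions $d_k=-g_k+\beta_kd_{k-1}$ and stepsizes that produce the prescribed steps. Its first row is possible because the direction preceding phase $i$ is a nonzero multiple of $e_{i-1}$. Its last column verifies (3).

TABLE 1

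| $s_k$ | $d_k$ | $\beta_k$ | $\lambda_k$ | largest $a$ in (3) |
|---|---|---|---|---|
| first $(0,1)$ | $(0,1)$ | given by $\beta_kd_{k-1}=(2,0)$ | $1$ | $1/5$ |
| $(-1,0)$ | $(-2,0)$ | $-1$ first, then $-1/7$ | $1/2$ | $4/5$ |
| $(1,3)$ | $(1/3,1)$ | $-7/6$ | $3$ | $1/15$ |
| later $(0,1)$ | $(0,7)$ | $6$ | $1/7$ | $1/7$ |

**The line search.** By (22), $f(X_i)\le2^{i+1}u_{i+1}\le u_i^2/8$ for $i\ge0$. The initial step has $w_0=1$ and lowers $f$ by more than $1/4$. Every step of phase $i$ except the last lowers $f$ by exactly $w_k$. The last step has $w_k=u_i^2$ and starts at the value $3u_i^2/8$, so it lowers $f$ by at least $w_k/4$. Hence each listed stepsize passes (4) at the first trial.

**Divergence.** Throughout phase $i$ we have $\langle e_{i-1},x_k\rangle\ge2^{i-1}-1$, so $\|x_k\|\to\infty$. After $N_i/2$ of the repetitions in phase $i$, we have $k\ge N_i$ and, by (22), $f(x_k)=(2N_i-5/8)u_i^2\ge N_iu_i^2$. At these indices,

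$$kf(x_k)\ge(N_iu_i)^2\ge4^i/25.\qquad\square$$

The first $n$ phases are unchanged if $f$ is restricted to the span of $e_0,\dots,e_n$. Thus, in $\mathbb R^{n+1}$ and with the same parameters, negative values of $\beta_k$ can carry the iterates from distance $2$ to distance at least $2^n$ from the minimizer $0$. For $\beta_k\ge0$, Theorem 1 bounds this distance independently of $n$.
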